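\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb,mathrsfs}
\usepackage[a4paper,margin=3cm]{geometry}

\title{An exactly solvable anisotropic model for the heavy tails of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Hk}{\mathscr{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sk}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\begin{abstract}
For a quadratic loss, Stochastic Gradient Descent (SGD) is an affine recursion $X_n=A_nX_{n-1}+B_n$ with random symmetric matrices $A_n$. Its tail index is the positive root of $k(s)=1$, where $k(s)=\lim(\E\norm{A_n\cdots A_1}^s)^{1/n}$. Exact formulas for this function have so far required rotation invariant data. We solve a class of models with arbitrary anisotropy in every dimension. It contains SGD for ridge regression with Gaussian inputs of any covariance conditioned on their norm, and the midpoint version of SGD with unconditioned Gaussian inputs. We determine all Lyapunov exponents, the function $k(s)$ for all real $s\ge0$, the tail index, and the law of the direction of large iterates. The Lyapunov exponents are elementary integrals, and the other quantities are expressed through one solution of a scalar second order differential equation. It follows that, within this class, anisotropy always makes the tails strictly heavier. The reason for the solvability is that the transfer operators commute with the Hamiltonians of a Gaudin model.
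\end{abstract}

\section{Introduction}

\subsubsection*{Stochastic Gradient Descent}

Let $(a_n,y_n)$ be independent and identically distributed (i.i.d.) observations in $\R^d\times\R$. Consider the loss $\frac12(\sk{a,x}-y)^2+\frac\delta2|x|^2$ of ridge regression, where $\delta\ge0$. The iterates of SGD with step size $\eta$ satisfy
\begin{equation}\label{eq:SRE}
X_n=A_nX_{n-1}+B_n,\qquad A_n=(1-\eta\delta)\Id-\eta\,a_na_n^\top,\qquad B_n=\eta\,y_na_n .
\end{equation}
G\"urb\"uzbalaban, \c{S}im\c{s}ekli and Zhu \cite{GSZ} and Hodgkinson and Mahoney \cite{HM} explained the heavy tails of SGD by applying Kesten's theorem \cite{Kesten} to such recursions. If the top Lyapunov exponent $\gamma$ is negative, the stationary law typically has a power tail. Its index $\alpha$ solves $k(\alpha)=1$, where
\begin{equation}\label{eq:k}
k(s):=\lim_{n\to\infty}\big(\E\norm{A_n\cdots A_1}^s\big)^{1/n}.
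\end{equation}
The direction of large values is distributed according to an eigenmeasure $\nu_\alpha$ of a transfer operator on the sphere \cite{GLP}.

To see how the data shape the tail, one has to compute $\gamma$, $k$ and $\nu_\alpha$. Damek and Mentemeier \cite{DM}, extending \cite{GSZ}, did so when the law of $A_n$ is invariant under rotations. Then $\nu_\alpha$ is uniform and $k(s)=\E|A_1e_1|^s$. Much less is known for anisotropic data. For even integers $s$, the number $k(s)$ is an eigenvalue of $\E A_1^{\otimes s}$, see \cite{Vanneste} and, for $s=2$, \cite{MM}. These values do not determine $\alpha$, and they leave the range $\alpha<2$ of infinite variance untouched. Jiao and Keller-Ressel \cite{JKR} give upper and lower bounds for the tail index of a diffusion approximation. The authors of \cite[Appendix E]{PDS} note that they know of no way to compute the exponent analytically, even for linear regression.

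This difficulty is common to all products of random matrices. The classical exact results in dimension $d$ rest on an invariance which makes the law of $|Ax|$ independent of the unit vector $x$, see \cite{CN,Forrester,Kargin}. Most other solved examples concern $2\times2$ matrices, see \cite{MTW,Texier}.

\subsubsection*{Summary of results}

We show that \eqref{eq:SRE} is exactly solvable when $a_n$ has a \emph{Bingham law} \cite{Bingham}, that is, a density proportional to $e^{\sk{a,\Lambda a}}$ on the unit sphere. Here $\Lambda$ is any symmetric matrix. For $\Lambda=-\frac12\Sigma^{-1}$, this is the law $\mathcal N(0,\Sigma)$ conditioned on $|a|=1$. Theorem \ref{th:ridge} gives exact formulas for $\gamma$, $k(s)$ and $\nu_\alpha$. They hold in every dimension and for every value of the tail index, and no limit is taken.

This model belongs to a larger class, which contains a deformation with $d$ anisotropy parameters of the rotation invariant rank-one models with batch size one. For the whole class we find the stationary measures on all Grassmannians and all Lyapunov exponents (Theorem \ref{th:lyap}), and the eigenfunctions and eigenmeasures of the transfer operators (Theorem \ref{th:eigen}). For updates of rank one we evaluate the eigenvalues (Theorem \ref{th:k}). This also solves the midpoint version of SGD for $a_n\sim\mathcal N(0,\Sigma)$ with arbitrary $\Sigma$. Finally, Theorem \ref{th:aniso} shows that anisotropy strictly increases $\gamma$ and $k(s)$, so that the formula of \cite{DM,GSZ} always overestimates the tail index in this class. We know of no earlier product of random symmetric matrices in arbitrary dimension, strongly irreducible and not rotation invariant, for which these quantities have been found.

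The class does not contain ordinary SGD with unconditioned anisotropic Gaussian inputs, nor minibatches of several independent inputs. We make no claim about those models.

Several of our tools come from integrable systems. Diagonalizing an integral operator by a commuting differential operator is the method of Slepian and Pollak \cite{SP}. Our differential operators are Gaudin Hamiltonians \cite{Gaudin}, and their separation in sphero-conal coordinates is known \cite{Kuznetsov}. The transfer operator plays the role of Baxter's $Q$-operator \cite{Baxter,PG}. Other integral operators that commute with Gaudin Hamiltonians and satisfy a differential equation in a parameter are the Hecke operators of \cite{EFK}. The involution in Section \ref{sect:involution} is akin to the Yang--Baxter maps of \cite{Veselov}; for the link between such maps and preservation of independence see \cite{SU}. We do not need results from these works, as all identities are proved below.

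Section \ref{sect:prelim} describes the models and Section \ref{sect:results} states the results. The remaining sections contain the proofs.

\section{Assumptions, Notations and Preliminaries}\label{sect:prelim}

Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm, $S$ for the unit sphere of $\R^d$ and $\sigma$ for the uniform probability on $S$. In expressions such as $z-M$, the number $z$ stands for $z\Id$.

For $1\le p\le d-1$ let $\Gr_p$ be the set of orthogonal projections of rank $p$, which we identify with their ranges. Let $\sigma_p$ be the $O(d)$-invariant probability on $\Gr_p$. For a symmetric matrix $\Lambda$, the Bingham laws on $\Gr_p$ and on $S$ are the probability measures
\[
\beta_p^\Lambda(dH)\propto e^{\tr \Lambda H}\,\sigma_p(dH),\qquad \beta^\Lambda(dx)\propto e^{\sk{x,\Lambda x}}\,\sigma(dx).
\]

\subsubsection*{Stochastic Recurrence Equations}

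Let $(A_n,B_n)$ be i.i.d.\ copies of a pair $(A,B)$, where $A$ is invertible. Put $N(A):=\max\{\norm A,\norm{A^{-1}}\}$. We always assume $\E\log N(A)<\infty$. The Lyapunov exponents $\gamma=\gamma_1\ge\dots\ge\gamma_d$ are given by
\[
\gamma_1+\dots+\gamma_p=\lim_{n\to\infty}\tfrac1n\,\E\log\norm{\wedge^p(A_n\cdots A_1)} .
\]
If $\gamma<0$ and $\E\log^+|B|<\infty$, the recursion $X_n=A_nX_{n-1}+B_n$ has a unique stationary law, namely that of $R:=\sum_{n\ge1}A_1\cdots A_{n-1}B_n$, see \cite[Theorem 4.1.4]{BDM}. For $s\in I_k:=\{s\ge0:\E\norm A^s<\infty\}$ define $k(s)$ by \eqref{eq:k}, and let
\[
P^sf(x):=\E\,|Ax|^sf\big(Ax/|Ax|\big),\qquad x\in S,\ f\in\mathcal C(S).
\]

\subsubsection*{The Setup: $A=\zeta(\Id-\xi H)$ for a projection $H$}

Fix a symmetric matrix $M$ and an integer $1\le b\le d-1$. The parameters $\xi$ and $\kappa$ will always be related by
\begin{equation}\label{eq:kappa}
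\kappa=\frac{\xi}{2-\xi},\qquad \xi=\frac{2\kappa}{1+\kappa}.
\end{equation}
Let $(\zeta,\xi)$ be a pair of real random variables with $\zeta\neq0$ and $\xi\notin\{0,1,2\}$. Our general model is
\begin{equation}\tag{Bing}\label{Bing}
A=\zeta(\Id-\xi H),\qquad\text{where, given $(\zeta,\xi)$, the projection $H$ has the law }\beta_b^{\kappa M}.
\end{equation}
Multiples of the identity, $M\in\R\Id$, give rotation invariant models. A rank $b>1$ corresponds to a batch of $b$ orthonormal inputs. The following three examples have $b=1$.

The first is the recursion \eqref{eq:SRE}:
\begin{equation}\tag{Ridge}\label{Ridge}
A=(1-\eta\delta)\Id-\eta\,aa^\top,\quad B=\eta\,ya,\quad a\sim\beta^\Lambda,\quad \delta>0,\quad \tfrac2{1+\delta}<\eta<\tfrac1\delta .
\end{equation}
The label $y$ may depend on $a$ in any way. We require that it has all moments and that $\P(y\ne0)>0$. The lower bound on $\eta$ just says that $\norm A>1$, which is needed for a power tail. This is \eqref{Bing} with constant parameters
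\begin{equation}\label{eq:par}
\zeta=1-\eta\delta,\qquad \xi=\frac{\eta}{1-\eta\delta}>2,\qquad \kappa<-1,\qquad M=\Lambda/\kappa .
\end{equation}

In the second example $\delta=0$, and the stochastic gradient is evaluated at the midpoint $(X_{n-1}+X_n)/2$. Solving for $X_n$ gives, for a positive definite $\Sigma$,
\begin{equation}\tag{MidGauss}\label{Mid}
A=\Id-\frac{\eta\,aa^\top}{1+\eta|a|^2/2},\qquad a\sim\mathcal N(0,\Sigma).
\end{equation}
Here $\zeta=1$ and $\kappa=\eta|a|^2/2$. Conditioning on $|a|$ shows that \eqref{Bing} holds with $M=-(\eta\Sigma)^{-1}$. Since $\norm A=1$, there is no Kesten tail. In this model $\gamma$ and $k(s)$ are the almost sure rate and the $s$-th moment rate at which the initial point is forgotten.

The third example is ordinary SGD without regularization, $A=\Id-\eta aa^\top$. The law of $\xi=\eta|a|^2$ may be prescribed freely, subject to the standing assumptions. Given $|a|$, the direction $a/|a|$ has the law $\beta^{\kappa M}$. For $M=0$ these are the rotation invariant rank-one models of \cite{DM} with batch size one. For other $M$ the law of the data depends on $\eta$.

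\subsubsection*{Preliminaries}

We use the following form of Kesten's theorem.

\begin{proposition}\label{prop:GLP}
Assume that the semigroup generated by the support of $A$ leaves invariant no finite union of proper nonzero subspaces and no proper convex cone, and that it contains a matrix with a simple dominant eigenvalue. Then for $s\in I_k$ there is a unique probability $\nu_s$ on $S$ with $\nu_sP^s=k(s)\nu_s$.

Assume in addition that $\gamma<0$, that $\P(Ax+B=x)<1$ for all $x$, and that $k(\alpha)=1$ for some $\alpha>0$. If $\E|B|^{\alpha+\epsilon}+\E\norm A^\alpha N(A)^\epsilon<\infty$ for some $\epsilon>0$, then there is $C>0$ such that, weakly on $S$,
\begin{equation}\label{eq:tail}
\lim_{t\to\infty}t^\alpha\,\P\big(|R|>t,\ R/|R|\in\cdot\,\big)=C\,\nu_\alpha .
\end{equation}
\end{proposition}

\begin{proof}[Source]
See \cite[Theorems 2.6, 2.16 and 5.2]{GLP}, in the formulation of \cite[Sections 2 and 3.1]{DM}.
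\end{proof}

\section{Main results}\label{sect:results}

Let $\mu_1<\dots<\mu_m$ be the distinct eigenvalues of $M$, and put
\[
G(z):=(z-M)^{-1},\qquad g(z):=\tr G(z).
\]
Our formulas involve one special function, which depends only on $M$ and $s$.

\begin{proposition}\label{prop:psi}
For $s\ge0$ there is exactly one choice of real numbers $h_1,\dots,h_m$ with sum $s/2$ such that
\begin{equation}\label{eq:ODE}
\psi''+\Big(1+\frac g2\Big)\psi'=h\,\psi,\qquad h(z):=\sum_{i=1}^m\frac{h_i}{z-\mu_i},
\end{equation}
has an entire solution that is positive on $[\mu_1,\mu_m]$. This solution $\psi_s$ is unique up to a positive factor. It is nondecreasing on $[\mu_m,\infty)$, and $\psi_s'(z)/\psi_s(z)=O(1/z)$ as $z\to+\infty$.
\end{proposition}

Thus the $m-1$ free constants are fixed by one Sturm--Liouville condition on each interval $(\mu_j,\mu_{j+1})$. If $m=1$, then $\psi_s$ is a Kummer function, and if $m=2$, it is a confluent Heun function. We always have $\psi_0=1$ and $\psi_2(z)=z-z_0$, where $z_0<\mu_1$ solves $g(z_0)=-2$.

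For $x\ne0$ let $M_x$ be the compression of $M$ to the hyperplane $x^\perp$. Its spectrum lies in $[\mu_1,\mu_m]$. Define a positive function and a probability measure on $S$ by
\begin{equation}\label{eq:rs}
r_s(x):=|x|^s\det\psi_s(M_x),\qquad \nu_s(dx)\propto r_s(x)\,e^{-\sk{x,Mx}}\,\sigma(dx).
\end{equation}
Theorem \ref{th:eigen} will show that this notation agrees with Proposition \ref{prop:GLP}.

\subsection{Heavy tail properties}

Let $\Hk(\varrho)$ be the Hankel contour which runs from $-\infty$ to $-\varrho$ with $\arg w=-\pi$, goes once around the circle $|w|=\varrho$, and returns to $-\infty$ with $\arg w=\pi$. Given $\kappa<-1$, we write $\Hk$ for any such contour with $\varrho>\norm{\kappa M}$ and $\psi_s(w/\kappa)\ne0$ on the circle. The root $\det(w-\kappa M)^{1/2}$ is the product of the principal roots of the linear factors. For $\xi>2$ put
\begin{equation}\label{eq:Theta}
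\Theta_{s,\xi}(z):=\int_0^\infty\left(\frac{\psi_s\big(z+(\xi/2-1)v\big)}{\psi_s(z)}\right)^{2}e^{-v}\,dv .
\end{equation}

\begin{theorem}\label{th:ridge}
Assume \eqref{Ridge}, with $\xi,\kappa,M$ as in \eqref{eq:par}. If $x\sim\beta^{(1-2/\xi)\Lambda}$ is independent of $a$, then
\begin{equation}\label{eq:gammaridge}
\gamma=\log(1-\eta\delta)+\tfrac12\,\E\log\big(1+\xi(\xi-2)\sk{a,x}^2\big).
\end{equation}
For every real $s\ge0$,
\begin{equation}\label{eq:kridge}
k(s)=(1-\eta\delta)^s\;\frac{\displaystyle\int_\Hk e^w\det(w-\Lambda)^{-1/2}\,\Theta_{s,\xi}(w/\kappa)\,dw}{\displaystyle\int_\Hk e^w\det(w-\Lambda)^{-1/2}\,dw}.
\end{equation}
If $\gamma<0$, there is a unique $\alpha>0$ at which \eqref{eq:kridge} equals $1$. For some $C'>0$, we then have the weak convergence
\[
\lim_{t\to\infty}t^\alpha\,\P\big(|R|>t,\ R/|R|\in dx\big)=C'\,\det\psi_\alpha(M_x)\,e^{-\sk{x,Mx}}\,\sigma(dx).
\]
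\end{theorem}

\begin{remark}
The expression \eqref{eq:gammaridge} is continuous in $\eta$. It is negative at $\eta=2/(1+\delta)$, and it is positive near $\eta=1/\delta$ if $\delta$ is small. So the theorem describes the transition from the onset of power tails to the loss of stability.
\end{remark}

\subsection{The solution of the general model}

\begin{theorem}\label{th:lyap}
Assume \eqref{Bing} and let $1\le p\le d-1$. The Markov chain $V_n=A_nV_{n-1}$ on $p$-dimensional subspaces is reversible with respect to $\beta_p^{-M}$. If $Q\sim\beta_p^{-M}$ is independent of $(\zeta,\xi,H)$, then
\[
\gamma_1+\dots+\gamma_p=p\,\E\log|\zeta|+\tfrac12\,\E\log\det\big(\Id+\xi(\xi-2)QHQ\big).
\]
\end{theorem}

The sum of all $d$ exponents is $\E\log|\det A|$, so this gives the whole Lyapunov spectrum.

\begin{remark}
Negative values of $\xi$ are allowed. For instance, Oja's iteration $V_n=(\Id+\eta a_na_n^\top)V_{n-1}$ for principal component analysis, with $a_n\sim\beta^\Lambda$, has the stationary law $\beta_p^{(1+2/\eta)\Lambda}$ for every $\eta>0$.
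\end{remark}

\begin{theorem}\label{th:eigen}
For $s\ge0$ and $\kappa\ne\pm1$, the number
\begin{equation}\label{eq:q}
q_s(\kappa):=\frac1{r_s(x)}\int_{\Gr_b}r_s(x-\xi Hx)\,e^{\kappa\tr MH}\,\sigma_b(dH)
\end{equation}
does not depend on $x\neq0$. Under \eqref{Bing}, for $s\in I_k$, the objects in \eqref{eq:rs} satisfy $P^sr_s=k(s)r_s$ and $\nu_sP^s=k(s)\nu_s$, and
\begin{equation}\label{eq:onestep}
k(s)=\frac{\E\,r_s(Ae_1)}{r_s(e_1)}=\E\Big[|\zeta|^s\,\frac{q_s(\kappa)}{q_0(\kappa)}\Big].
\end{equation}
\end{theorem}

In particular, for given $M$, neither $r_s$ nor $\nu_s$ depends on $b$ or on the law of $(\zeta,\xi)$. For $M=0$ we recover the uniform measure and the formula $k(s)=\E|Ae_1|^s$ of \cite{DM}.

For $b=1$ the integral \eqref{eq:q} can be evaluated. Let
\[
J_s(z):=\int_z^\infty \frac{e^{-w}\,dw}{\det(w-M)^{1/2}\,\psi_s(w)^2},\qquad z>\mu_m .
\]

\begin{theorem}\label{th:k}
Let $b=1$ and $s\ge0$.
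\begin{enumerate}
\item In the range $0<\xi<2$, that is $\kappa>0$, the function $q_s$ is determined by
\begin{equation}\label{eq:laplace}
\frac1{\Gamma(d/2)}\int_0^\infty e^{-z\kappa}\,\frac{\kappa^{d/2-1}}{1+\kappa}\,q_s(\kappa)\,d\kappa=e^z\,\psi_s(z)^2J_s(z),\qquad z>\mu_m .
\end{equation}
\item In the range $\xi>2$, that is $\kappa<-1$,
\begin{equation}\label{eq:hankel}
q_s(\kappa)=\frac{\Gamma(d/2)}{2\pi i}\int_\Hk e^w\det(w-\kappa M)^{-1/2}\,\Theta_{s,\xi}(w/\kappa)\,dw .
\end{equation}
\item For the model \eqref{Mid}, with $M=-(\eta\Sigma)^{-1}$ and the normalization $\psi_s(0)=1$,
\begin{equation}\label{eq:kmid}
k(s)=1-2\psi_s'(0)\int_0^\infty\frac{e^{-w}\,dw}{\det(\Id+w\eta\Sigma)^{1/2}\,\psi_s(w)^2}.
\end{equation}
\end{enumerate}
\end{theorem}

For $s=0$, formula \eqref{eq:hankel} is the classical expression for the partition function of the spherical model \cite{BK}.

\subsection{How does the tail index depend on the data?}

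Keep $b$ and the law of $(\zeta,\xi)$ fixed, and indicate the dependence on $M$ by a subscript.

\begin{theorem}\label{th:aniso}
Assume \eqref{Bing} with $M\notin\R\Id$. Then $\gamma_M>\gamma_0$, and $k_M(s)>k_0(s)$ for every positive $s\in I_k$.

In particular, consider \eqref{Ridge} with $\Lambda\notin\R\Id$ and $\gamma<0$. Then the model with uniform inputs and the same $\eta,\delta$ also has a negative Lyapunov exponent, and its tail index is strictly larger.
\end{theorem}

\begin{remark}
This is not true for arbitrary laws of the inputs. If $a$ is uniform on $\{e_1,\dots,e_d\}$, then $\gamma=\frac1d\log|\det A|$, which is the smallest value possible.
\end{remark}

\section{A measure preserving involution: Proof of Theorem \ref{th:lyap}}\label{sect:involution}

Fix $\xi\notin\{0,1,2\}$, so that $|\kappa|\neq1$. For $H\in\Gr_b$ and $Q\in\Gr_p$, let $Q'$ be the projection onto the image of the range of $Q$ under $\Id-\xi H$.

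\begin{lemma}\label{lem:inv}
There is an involution $\Phi(H,Q)=(H',Q')$ of $\Gr_b\times\Gr_p$ which preserves $\beta_b^{\kappa M}\otimes\beta_p^{-M}$ for every $M$, and which satisfies $\tr H'Q'=\tr HQ$.
\end{lemma}

\begin{proof}
The matrices $E_1=2H-\Id$ and $E_2=2Q-\Id$ are symmetric and orthogonal. Put
\begin{equation}\label{eq:C}
C:=\tfrac12(\kappa E_1-E_2)=\kappa H-Q-\tfrac{\kappa-1}2\,\Id .
\end{equation}
This matrix is invertible since $|\kappa|\ne1$. Moreover, $4C^2=(\kappa^2+1)\Id-\kappa(E_1E_2+E_2E_1)$ commutes with $E_2$, hence $|C|=(C^2)^{1/2}$ commutes with $Q$. Let $O:=C|C|^{-1}$, which is symmetric and orthogonal, and define
\[
\Phi(H,Q):=(OHO,\,OQO).
\]
For $x$ in the range of $Q$, \eqref{eq:kappa} gives
\begin{equation}\label{eq:Cx}
Cx=-\tfrac{1+\kappa}2\,(x-\xi Hx).
\end{equation}
As $|C|^{-1}$ preserves that range, we get $OQO=Q'$. Since $O$ commutes with $C$, the pair $\Phi(H,Q)$ has the same matrix $C$ as $(H,Q)$. Thus $\Phi$ is an involution, and it preserves the density $\exp\tr M(\kappa H-Q)$. It clearly preserves $\tr HQ$.

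It remains to show that $\Phi$ preserves $\sigma_b\otimes\sigma_p$. Let $O(d)$ act on pairs $\omega=(H,Q)$ by conjugation. The map $\Phi$ commutes with this action and sends each pair into its own orbit. So for bounded measurable $f$, with $do$ the Haar probability,
\[
\int_{O(d)}f(\Phi(o\omega))\,do=\int_{O(d)}f(o\,\Phi(\omega))\,do=\int_{O(d)}f(o\omega)\,do .
\]
Now integrate against the invariant measure $\sigma_b\otimes\sigma_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lyap}]
Apply Lemma \ref{lem:inv} conditionally on $(\zeta,\xi)$. It shows that $(Q,Q')$ and $(Q',Q)$ have the same law, which is the reversibility.

Start the chain with $V_0\sim\beta_p^{-M}$, and let $\omega_V$ denote a unit $p$-vector spanning $V$. The matrix $A$ multiplies volumes in the range of $Q$ by $|\zeta|^p\det(\Id+\xi(\xi-2)QHQ)^{1/2}$. Let $\Pi=A_n\cdots A_1$. By stationarity, $\E\log|(\wedge^p\Pi)\omega_{V_0}|$ equals $n$ times the right hand side of the asserted formula. If $V_*$ is spanned by $p$ leading right singular vectors of $\Pi$, then
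\[
\norm{\wedge^p\Pi}\,|\sk{\omega_{V_0},\omega_{V_*}}|\le|(\wedge^p\Pi)\omega_{V_0}|\le\norm{\wedge^p\Pi}.
\]
The space $V_0$ is independent of $V_*$ and has a bounded density with respect to $\sigma_p$. Under $\sigma_p$, the variable $\log|\sk{\omega_V,\omega_{V_*}}|$ is integrable, and its law does not depend on $V_*$. Hence $\E\log|\sk{\omega_{V_0},\omega_{V_*}}|$ is bounded in $n$. Divide by $n$ and let $n\to\infty$.
\end{proof}

We record the case $p=1$. Let $x\sim\beta^{-M}$ be independent of $A$, and let $x'=Ax/|Ax|$. Since $|Ax|^2=\zeta^2(1+\xi(\xi-2)\tr Hxx^\top)$, Lemma \ref{lem:inv} gives, for even $f_1,f_2\in\mathcal C(S)$ and $s\in I_k$,
\begin{equation}\label{eq:symm}
\E\,|Ax|^sf_1(x)f_2(x')=\E\,|Ax|^sf_2(x)f_1(x').
\end{equation}

\section{Eigenfunctions: Proofs of Proposition \ref{prop:psi} and Theorem \ref{th:eigen}}

\subsection{Commuting operators}

We may assume that $M$ is diagonal, and we write $G(z)=\mathrm{diag}(g_1,\dots,g_d)$. For a matrix $Z$ let $\partial_Zf(x):=\sk{Zx,\nabla f(x)}$. Put $L_{ij}:=e_ie_j^\top-e_je_i^\top$ and $\ell_{ij}:=\partial_{L_{ij}}$. On smooth functions on $\R^d\setminus\{0\}$ define
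\[
\Omega:=\sum_{i<j}\ell_{ij}^2,\qquad \Omega_G:=\sum_{i<j}g_ig_j\,\ell_{ij}^2,\qquad D:=\Omega-2\partial_M,\qquad T(z):=\Omega_G-2\partial_G .
\]
All of them preserve the degree of homogeneity. Expanding the squares gives
\begin{equation}\label{eq:OmegaG}
\Omega_Gf=\sk{x,Gx}\tr(G\nabla^2f)-\sk{Gx,\nabla^2f\,Gx}+\sk{G^2x,\nabla f}-g\,\sk{Gx,\nabla f}.
\end{equation}
If $f$ is homogeneous of degree $s$, then
\begin{equation}\label{eq:Tinf}
T(z)f=-2s\,z^{-1}f+z^{-2}Df+O(z^{-3}),\qquad z\to\infty .
\end{equation}

\begin{lemma}\label{lem:comm}
The operator $D$ commutes with $T(z)$. For $\kappa\neq\pm1$ it also commutes with
\[
\mathcal Q_\kappa f(x):=\int_{\Gr_b}f(x-\xi Hx)\,e^{\kappa\tr MH}\,\sigma_b(dH).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1}: We have $[\Omega,\Omega_G]=0$ and $[\partial_M,\partial_G]=0$, so
\[
[T(z),D]=2[\partial_M,\Omega_G]-2[\partial_G,\Omega].
\]
The field $\ell_{ij}$ commutes with $x_i\partial_i+x_j\partial_j$ and with $x_l\partial_l$ for $l\ne i,j$. Hence $[\partial_Z,\ell_{ij}^2]=(Z_{ii}-Z_{jj})[x_i\partial_i,\ell_{ij}^2]$ for diagonal $Z$. Since $g_ig_j(M_{ii}-M_{jj})=g_i-g_j$, the two commutators cancel.

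\textbf{Step 2}: Let $U=\Id-\xi H$ and $\pi_Hf(x)=f(Ux)$. Then
\begin{equation}\label{eq:lr}
\pi_H\partial_Zf(x)=\sk{ZUx,(\nabla f)(Ux)},\qquad \partial_Z\pi_Hf(x)=\sk{UZx,(\nabla f)(Ux)}.
\end{equation}
Consider the flow $H\mapsto e^{\epsilon L_{ij}}He^{-\epsilon L_{ij}}$, which preserves $\sigma_b$. By \eqref{eq:lr}, the derivative of $\pi_H$ along this flow is $[\pi_H,\ell_{ij}]$. Therefore the derivative of $\pi_H\ell_{ij}+\ell_{ij}\pi_H$ is $[\pi_H,\ell_{ij}^2]$. The derivative of $\tr MH$ is $2W_{ij}$, where $W:=MH-HM=\sum_{i<j}W_{ij}L_{ij}$. We integrate by parts on $\Gr_b$, sum over $i<j$ and use \eqref{eq:lr} again:
\[
[\mathcal Q_\kappa,\Omega]f(x)=-2\kappa\int\sk{(WU+UW)x,(\nabla f)(Ux)}\,e^{\kappa\tr MH}\sigma_b(dH).
\]
From $H^2=H$ we get $WH+HW=W$, hence $\kappa(WU+UW)=\kappa(2-\xi)W=\xi W$. On the other hand $MU-UM=-\xi W$, so \eqref{eq:lr} gives
\[
[\mathcal Q_\kappa,\partial_M]f(x)=-\xi\int\sk{Wx,(\nabla f)(Ux)}\,e^{\kappa\tr MH}\sigma_b(dH).
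\]
Thus $[\mathcal Q_\kappa,\Omega]=2[\mathcal Q_\kappa,\partial_M]$.
\end{proof}

Identify functions that are homogeneous of degree $s$ with their restrictions to $S$, and let $V(x)=\sk{x,Mx}$. Then
\[
D=\Delta_S-\nabla_SV\cdot\nabla_S-2sV .
\]
This operator is elliptic and symmetric in $L^2(\beta^{-M})$, and $S$ is compact and connected. So its largest eigenvalue is simple, with a smooth positive eigenfunction $\varphi$, and every positive eigenfunction is a multiple of $\varphi$. It follows that $\varphi$ is invariant under all orthogonal matrices commuting with $M$. By Lemma \ref{lem:comm}, $\varphi$ is an eigenfunction of every $T(z)$ and every $\mathcal Q_\kappa$.

\subsection{Separation of variables}

\begin{proof}[Proof of Proposition \ref{prop:psi}]
Call a function \emph{invariant} if it is smooth, homogeneous of degree $s$, and invariant under the orthogonal matrices commuting with $M$. For such $f$ we have $\ell_{ij}f=0$ whenever $M_{ii}=M_{jj}$. Hence $z\mapsto T(z)f(x)$ is rational, with at most simple poles at the $\mu_i$. Together with \eqref{eq:Tinf}, this shows that
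\begin{equation}\label{eq:Tphi}
T(z)\varphi=-4h(z)\varphi
\end{equation}
for a function $h$ of the form in \eqref{eq:ODE}, with real $h_i$ of sum $s/2$.

\textbf{Step 1}: Coordinates. Let $x\in S$ have nonzero components $x^{(i)}$ in all eigenspaces of $M$. The function $\sk{x,G(z)x}=\sum_i|x^{(i)}|^2/(z-\mu_i)$ has exactly one zero $z_j$ in each interval $(\mu_j,\mu_{j+1})$, and
\[
|x^{(i)}|^2=\frac{\prod_{j}(\mu_i-z_j)}{\prod_{l\ne i}(\mu_i-\mu_l)} .
\]
Let one zero $z=z_j$ vary over its interval, keeping fixed the other zeros and the directions of the $x^{(i)}$. This gives a curve $x(z)$ in $S$ with $\dot x=\frac12Gx$, $\ddot x=-\frac14G^2x$ and $\sk{x,Gx}=0$. By \eqref{eq:OmegaG}, every smooth $f$ satisfies
\begin{equation}\label{eq:sep}
\big(T(z)f\big)(x(z))=-4\Big(\frac{d^2}{dz^2}+\Big(1+\frac{g(z)}2\Big)\frac d{dz}\Big)f(x(z)).
\end{equation}

\textbf{Step 2}: Existence. Take $h$ from \eqref{eq:Tphi}. The point $\mu_i$ is a regular singular point of \eqref{eq:ODE} with exponents $0$ and $1-d_i/2$, where $d_i$ is the multiplicity of $\mu_i$. So there is a solution that is holomorphic at $\mu_i$ and equals $1$ there. The Wronskian of two independent solutions is a nonzero multiple of $e^{-z}|\det(z-M)|^{-1/2}$, which is unbounded near $\mu_i$. Hence a solution which, together with its derivative, stays bounded on one side of $\mu_i$ is a multiple of the holomorphic one.

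By \eqref{eq:Tphi} and \eqref{eq:sep}, $\varphi(x(z))$ solves \eqref{eq:ODE} on $(\mu_j,\mu_{j+1})$. It is bounded and bounded away from zero. Its derivative $\frac12\sk{Gx,\nabla\varphi}$ is bounded too. Indeed, $\varphi$ is even in $x^{(i)}$, so the $i$-th eigenspace contributes $O(|x^{(i)}|^2/|z-\mu_i|)=O(1)$. Thus this solution is holomorphic and nonzero at both endpoints.

Consequently, the holomorphic solution at $\mu_1$ continues through $\mu_2,\dots,\mu_m$ and has no zero in $[\mu_1,\mu_m]$. There are no other finite singular points, so it is entire.

\textbf{Step 3}: Uniqueness. Let $(h,\psi)$ be any pair with the properties in the statement, and put $f(x)=|x|^s\det\psi(M_x)$. This function is positive, real analytic on $\R^d\setminus\{0\}$ and invariant. For $x\in S$ we have $\det(z-M_x)=\det(z-M)\sk{x,G(z)x}$. So in the coordinates of Step 1, $f$ is a constant multiple of $\prod_j\psi(z_j)$.

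Fix $x$ as in Step 1. By \eqref{eq:sep}, the rational function $(T(z)+4h(z))f(x)$ vanishes at the $m-1$ points $z_j$. It has at most $m$ simple poles, and it is $O(z^{-2})$ by \eqref{eq:Tinf}. So it vanishes identically. By continuity this holds for all $x$, and \eqref{eq:Tinf} shows that $f$ is an eigenfunction of $D$. Being positive, $f$ is a multiple of $\varphi$, and $h$ is the function in \eqref{eq:Tphi}. Then $\psi$ is determined up to a factor by Step 2. We have also proved that
\begin{equation}\label{eq:rphi}
r_s\text{ is a positive multiple of }\varphi .
\end{equation}

\textbf{Step 4}: Growth. With $\chi(z)=e^z|\det(z-M)|^{1/2}$, equation \eqref{eq:ODE} reads $(\chi\psi_s')'=\chi h\psi_s$. The function $\chi\psi_s'$ vanishes at every $\mu_i$. By Rolle's theorem, $h$ has a zero $c_j$ in each $(\mu_j,\mu_{j+1})$. Therefore
\[
h(z)=\frac s2\,\frac{\prod_j(z-c_j)}{\prod_i(z-\mu_i)}\ge0\qquad\text{for }z>\mu_m .
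\]
So on $[\mu_m,\infty)$ we have $\psi_s'\ge0$ as long as $\psi_s>0$, hence throughout. There $v=\psi_s'/\psi_s\ge0$ satisfies $v'\le h-v$. Since $h=O(1/z)$, this gives $v=O(1/z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:eigen}]
By \eqref{eq:rphi}, $r_s$ is an eigenfunction of $\mathcal Q_\kappa$, which is the first assertion. Note that $q_0(\kappa)$ is the normalizing constant of $\beta_b^{\kappa M}$. Conditioning on $(\zeta,\xi)$ gives $\E\,r_s(Ax)=\lambda r_s(x)$, where $\lambda$ is the last expression in \eqref{eq:onestep}. Hence $\E\,r_s(A_n\cdots A_1x)=\lambda^nr_s(x)$. Now $r_s(x)$ is comparable to $|x|^s$, and $\norm\Pi^s$ is comparable to $\sum_i|\Pi e_i|^s$ for all matrices $\Pi$. So $\lambda=k(s)$.

Taking $f_1=r_s$ in \eqref{eq:symm} gives $\nu_s(P^sf)=k(s)\nu_s(f)$ for even $f$. For odd $f$ both sides vanish.
\end{proof}

\section{Evaluation of the eigenvalues: Proof of Theorem \ref{th:k}}

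Let $b=1$, fix $s\ge0$, and drop the index $s$ from $\psi$, $q$ and $J$. Denote the left hand side of \eqref{eq:laplace} by $F(z)$. For $\kappa>0$ we have $q(\kappa)=O(e^{\kappa\mu_m})$, and $q(\kappa)\to1$ as $\kappa\to0$. So $F$ is holomorphic for $\operatorname{Re}z>\mu_m$, and
\begin{equation}\label{eq:Finf}
F(z)\sim z^{-d/2},\qquad z\to+\infty .
\end{equation}
We will show that $F$ solves the symmetric square of a second order equation equivalent to \eqref{eq:ODE}.

\subsection{An identity for the kernel}

For $a\in\R^d$ let $U_a:=\Id-2aa^\top/(1+|a|^2)$, so that $\norm{U_a}\le1$. For $z>\mu_m$ and continuous $f$ on $\R^d$ put
\[
\mathcal K_zf(x):=\int_{\R^d}f(U_ax)\,e^{-\sk{a,(z-M)a}}\,\frac{da}{1+|a|^2}.
\]
In polar coordinates $a=\sqrt\kappa\,u$ we have $U_a=\Id-\xi uu^\top$. Hence
\begin{equation}\label{eq:Kr}
\mathcal K_zr_s=\pi^{d/2}F(z)\,r_s .
\end{equation}

We compute the kernel of $\mathcal K_z$. In this section $y$ denotes a point of $\R^d$ with $|y|<|x|$. Put
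\[
v:=x-y,\qquad\tau:=|x|^2-|y|^2,\qquad\kappa:=|v|^2/\tau .
\]
Then
\begin{equation}\label{eq:xv}
2\sk{x,v}=(1+\kappa)\tau,\qquad2\sk{y,v}=(1-\kappa)\tau .
\end{equation}
If $y=U_ax$, then $\tau=4\sk{a,x}^2/(1+|a|^2)^2$. The map $a\mapsto y$ is a bijection of the half-space $\sk{a,x}>0$ onto the ball $|y|<|x|$, with inverse $a=v/\sqrt\tau$. In particular $\kappa=|a|^2$, as before. The Jacobian of the inverse has absolute value
\[
\tau^{-d/2}\det(\Id-vy^\top/\tau)=\tau^{-d/2}(1+\kappa)/2 .
\]
Since $U_{-a}=U_a$, we obtain
\begin{equation}\label{eq:kernel}
\mathcal K_zf(x)=\int_{|y|<|x|}K\,f(y)\,dy,\qquad K=K(z,x,y):=\tau^{-d/2}\exp\Big(-\frac{\sk{v,(z-M)v}}\tau\Big).
\end{equation}
Let $T(z)$ act in the variable $x$, and define
\[
\mathcal E:=\partial_z^2+g\,\partial_z-1-g+T(z),\qquad\mathcal M:=(\partial_z+g)\,\mathcal E+\mathcal E\,\partial_z .
\]

\begin{lemma}\label{lem:kernel}
For $|y|<|x|$ we have $\mathcal MK=0$.
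\end{lemma}

\begin{proof}
A prime denotes $\partial_z$, so that $K'=-\kappa K$ and $G'=-G^2$. Put
\[
\rho:=\sk{x,Gx},\qquad w:=\frac{2\sk{x,Gy}}\tau,\qquad e:=\frac{4\sk{v,G^{-1}v}}{\tau^2}-\frac{2d}\tau .
\]

\textbf{Step 1}: The fields $\ell_{ij}$ annihilate $\tau$. So in computing $\Omega_GK$ we may treat $\tau$ as a constant. That is, in \eqref{eq:OmegaG} we may use
\[
\nabla K=-\frac2\tau G^{-1}v\,K,\qquad\nabla^2K=\Big(\frac4{\tau^2}G^{-1}vv^\top G^{-1}-\frac2\tau G^{-1}\Big)K .
\]
With \eqref{eq:xv}, the four terms of \eqref{eq:OmegaG} give
\[
\frac{\Omega_GK}K=\rho e-\Big((1+\kappa)^2-\frac{2\rho}\tau\Big)+\Big(w-\frac{2\rho}\tau\Big)+g(1+\kappa).
\]
The true gradient of $K$ is $(-2G^{-1}v/\tau+ex/2)K$. Hence $-2\partial_GK=(2(1+\kappa)-\rho e)K$. Adding,
\[
T(z)K=\big(w+1-\kappa^2+g(1+\kappa)\big)K,\qquad\text{that is,}\qquad\mathcal EK=wK .
\]

\textbf{Step 2}: We have $T(z)(\kappa K)=\kappa\,T(z)K+K\,T(z)\kappa+2\Gamma_G(\kappa,K)$, where
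\[
\Gamma_G(f_1,f_2):=\sum_{i<j}g_ig_j(\ell_{ij}f_1)(\ell_{ij}f_2)=\rho\,\sk{\nabla f_1,G\nabla f_2}-\sk{Gx,\nabla f_1}\sk{Gx,\nabla f_2}.
\]
This form is unchanged if multiples of $x$ are added to the gradients. From $\kappa=(|x|^2+|y|^2-2\sk{x,y})/\tau$ we get $\nabla\kappa=(-2y+2(1-\kappa)x)/\tau$. Therefore
\[
\Omega_G\kappa=w'+gw,\qquad-2\partial_G\kappa=2w-\frac{4(1-\kappa)\rho}\tau,\qquad\frac{2\Gamma_G(\kappa,K)}K=\frac{4(1-\kappa)\rho}\tau-2(1+\kappa)w .
\]
These three terms add up to $w'+(g-2\kappa)w$. As $\kappa$ does not depend on $z$, Step 1 yields
\[
\mathcal E(\kappa K)=\big(w'+(g-\kappa)w\big)K=(\partial_z+g)(wK)=(\partial_z+g)\,\mathcal EK .
\]
Since $\kappa K=-\partial_zK$, this is the claim.
\end{proof}

The kernel is singular at $y=x$. We must check that this point contributes nothing.

\begin{lemma}\label{lem:third}
Let $c:=1+g+4h$. For $z>\mu_m$,
\begin{equation}\label{eq:third}
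2F'''+3gF''+(g'+g^2-2c)F'-(c'+gc)F=0 .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1}: We show that $\mathcal M(\mathcal K_zf)=0$ on $\R^d\setminus\{0\}$ for $f\in\mathcal C^\infty(\R^d)$. For complex $\nu$ let
\[
I_\nu(z,x):=\int_{|y|<|x|}\tau^\nu K\,f(y)\,dy .
\]
If $\operatorname{Re}\nu$ is large, the integrand vanishes to high order at $\tau=0$, and we may apply $\mathcal M$ under the integral. For any function $u$ we have $\mathcal E(\tau^\nu u)=\tau^\nu\mathcal Eu-4\nu\rho\,\tau^{\nu-1}u$, with $\rho=\sk{x,Gx}$. So Lemma \ref{lem:kernel} gives
\begin{equation}\label{eq:nu}
\mathcal MI_\nu=-4\nu\int_{|y|<|x|}\tau^{\nu-1}\big(\rho'+(g-2\kappa)\rho\big)K\,f(y)\,dy .
\end{equation}

Now return to the variable $a\in\R^d$. Near a given $x\ne0$, rotate $a$ by an orthogonal matrix depending smoothly on $x$, so that $\sk{a,x}$ becomes $a_1|x|$. Then $I_\nu$ and the right hand side of \eqref{eq:nu} take the forms
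\[
\int_{\R^d}|a_1|^{2\nu}\,\Psi_1\,da\qquad\text{and}\qquad\nu\int_{\R^d}|a_1|^{2\nu-2}\,\Psi_2\,da .
\]
Here $\Psi_1,\Psi_2$ are smooth in $(a,x,z)$ and entire in $\nu$. They and all their derivatives have Gaussian decay in $a$, locally uniformly in the other variables. Thus $\mathcal MI_\nu$ is holomorphic for $\operatorname{Re}\nu>-\frac12$. Two integrations by parts turn \eqref{eq:nu} into
\[
2(2\nu-1)\,\mathcal MI_\nu=\int_{\R^d}|a_1|^{2\nu}\,\partial_{a_1}^2\Psi_2\,da .
\]
By analytic continuation this holds for $\operatorname{Re}\nu>-\frac12$. At $\nu=0$ the right hand side is the integral of a derivative, so it vanishes. Hence $\mathcal MI_0=0$.

\textbf{Step 2}: The function $r_s$ extends continuously to $\R^d$. Approximate it locally uniformly by smooth functions $f$. Then $\mathcal K_zf$ and its $z$-derivatives converge locally uniformly. So $\mathcal M(\mathcal K_zr_s)=0$ in the sense of distributions, and \eqref{eq:Kr} gives $\mathcal M(Fr_s)=0$. By \eqref{eq:Tphi} and \eqref{eq:rphi}, $\mathcal E(ur_s)=(u''+gu'-cu)r_s$ for every function $u$ of $z$ alone. This gives \eqref{eq:third}.
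\end{proof}

\subsection{Identification of the solution}

\begin{proof}[Proof of Theorem \ref{th:k}, parts 1 and 3]
The functions $\psi$ and $\psi J$ are independent solutions of \eqref{eq:ODE} on $(\mu_m,\infty)$. Multiplication by $e^{z/2}$ turns \eqref{eq:ODE} into
\[
Y''+\tfrac g2Y'-\tfrac c4Y=0 .
\]
Products of two solutions of $Y''+p_1Y'+p_0Y=0$ span the solutions of
\[
Z'''+3p_1Z''+(p_1'+2p_1^2+4p_0)Z'+(2p_0'+4p_1p_0)Z=0 .
\]
For $p_1=g/2$ and $p_0=-c/4$ this is \eqref{eq:third}. Hence
\[
F=e^z\psi^2\,(c_0+c_1J+c_2J^2)
\]
for some constants $c_0,c_1,c_2$.

By Proposition \ref{prop:psi} and dominated convergence, $e^z\psi^2J\sim z^{-d/2}$ as $z\to+\infty$. Also $e^z\psi^2\to\infty$ and $J\to0$. Comparison with \eqref{eq:Finf} gives $c_0=0$ and $c_1=1$.

To find $c_2$, let $a$ be a centered Gaussian vector with covariance $\frac12(z-M)^{-1}$. Applying $1-\partial_z$ to \eqref{eq:Kr} removes the factor $(1+|a|^2)^{-1}$. Therefore
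\begin{align}
\frac{\E\,r_s(U_ax)}{r_s(x)}&=\det(z-M)^{1/2}\,(F-F')\notag\\
&=1+2c_2J-2e^z\psi\psi'\,\det(z-M)^{1/2}J\,(1+c_2J).\label{eq:gauss}
\end{align}
Let $z\downarrow\mu_m$, and realize $a$ as $(2(z-M))^{-1/2}$ times a fixed standard Gaussian vector. Almost surely $|a|\to\infty$, and $a/|a|$ converges to an eigenvector of $M$. So $U_a$ converges to a reflection commuting with $M$, under which $r_s$ is invariant. By bounded convergence, the left hand side of \eqref{eq:gauss} tends to $1$.

On the right hand side, $\det(z-M)^{1/2}J\to0$ by dominated convergence, while $J$ increases to a limit in $(0,\infty]$. So the right hand side is $1+(2c_2+o(1))J$, which forces $c_2=0$. This proves \eqref{eq:laplace}.

For \eqref{Mid}, take $M=-(\eta\Sigma)^{-1}$ and $z=0$. Then $U_a$ has the law of $A$. Now \eqref{eq:gauss} and \eqref{eq:onestep} give \eqref{eq:kmid}.
\end{proof}

\subsection{Continuation to large steps}

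We pass from $\xi<2$ to $\xi>2$ by going around the point $\kappa=\infty$, with $M$ fixed.

\begin{proof}[Proof of Theorem \ref{th:k}, part 2]
\textbf{Step 1}: Fix $x\in S$ in \eqref{eq:q}. Since $r_s$ is real analytic on $\R^d\setminus\{0\}$, the function $q$ is real analytic on $\{|\kappa|>1\}$. Moreover, $r_s$ extends holomorphically to a complex neighbourhood of $S$. For complex $\kappa$ of large modulus, $\xi$ is close to $2$, and $x-2Hx\in S$. So $q$ extends holomorphically to a punctured neighbourhood of $\infty$.

\textbf{Step 2}: Fix $\varrho_0>\norm M$ such that $\psi$ has no zero on $|z|=\varrho_0$. The coefficients of \eqref{eq:third} are holomorphic for $|z|>\norm M$ and bounded for $|z|\ge\varrho_0$. So $F$ continues to the universal cover of $\{|z|>\norm M\}$. By Gronwall's inequality,
\[
|F(z)|\le C_0e^{C_0|z|}\qquad\text{for }|z|\ge\varrho_0,\ |\arg z|\le2\pi .
\]
By the Riemann--Lebesgue lemma, $F,F',F''$ tend to $0$ along the line $\operatorname{Re}z=\varrho_0$. Gronwall's inequality along horizontal lines then gives $|F(\varrho_0-u\pm it)|\le o(1)e^{C_0u}$ as $t\to\infty$, uniformly in $u\ge0$. Hence, for large positive $\kappa$, the vertical line in the Laplace inversion formula may be deformed into a Hankel contour:
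\begin{equation}\label{eq:inv}
q(\kappa)=\frac{\Gamma(d/2)}{2\pi i}\,(1+\kappa)\,\kappa^{1-d/2}\int_{\Hk(\varrho_0)}e^{\kappa z}F(z)\,dz .
\end{equation}
Rotating the contour on the cover by an angle $-\vartheta$, $0\le\vartheta\le\pi$, continues the right hand side to large $\kappa$ with $\arg\kappa=\vartheta$. By Step 1, \eqref{eq:inv} therefore holds for large negative $\kappa$, with $\arg\kappa=\pi$ and with the contour $\Hk':=e^{-i\pi}\Hk(\varrho_0)$. Both rays of $\Hk'$ lie over $[\varrho_0,\infty)$, where $\psi$ is positive and nondecreasing.

\textbf{Step 3}: Along $\Hk'$ we still have $F=e^z\psi^2J$ and $J'=-e^{-z}\det(z-M)^{-1/2}\psi^{-2}$, with the branches obtained by continuation. In particular, $J$ is bounded on $\Hk'$. By Proposition \ref{prop:psi}, $\psi$ and $\psi'$ grow at most polynomially on $[\varrho_0,\infty)$. Gronwall's inequality on vertical segments extends this to horizontal half-strips of bounded width. So for $\kappa<-1$ the function
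\[
-e^{(1+\kappa)z}\int_0^\infty e^{(1+\kappa)u}\,\psi(z+u)^2\,du
\]
is a primitive of $e^{(1+\kappa)z}\psi^2$ which vanishes at both ends of $\Hk'$. Integrating by parts in \eqref{eq:inv}, we find
\begin{equation}\label{eq:parts}
q(\kappa)=\frac{\Gamma(d/2)}{2\pi i}\,\kappa^{1-d/2}\int_{\Hk'}\frac{e^{\kappa z}}{\det(z-M)^{1/2}}\left(-(1+\kappa)\int_0^\infty e^{(1+\kappa)u}\,\frac{\psi(z+u)^2}{\psi(z)^2}\,du\right)dz
\end{equation}
for large negative $\kappa$. The right hand side is holomorphic for $\operatorname{Re}\kappa<-1$. By Step 1, \eqref{eq:parts} thus holds for all $\kappa<-1$.

Since $-1/(1+\kappa)=\xi/2-1$, the expression in parentheses is $\Theta_{s,\xi}(z)$. The substitution $w=\kappa z$ maps $\Hk'$ onto $\Hk(|\kappa|\varrho_0)$ and yields \eqref{eq:hankel}.
\end{proof}

\section{The tail index: Proofs of Theorems \ref{th:ridge} and \ref{th:aniso}}

Assume \eqref{Bing}. Let $x\sim\beta^{-M}$ be independent of $A$, and let $x'=Ax/|Ax|$. By Theorem \ref{th:lyap}, Theorem \ref{th:eigen} and \eqref{eq:symm},
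\begin{equation}\label{eq:lower}
\gamma=\E\log|Ax|,\qquad k(s)=\E\Big[|Ax|^s\cdot\frac12\Big(\frac{r_s(x')}{r_s(x)}+\frac{r_s(x)}{r_s(x')}\Big)\Big]\ge\E|Ax|^s .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:ridge}]
We have $-M=(1-2/\xi)\Lambda$, so \eqref{eq:gammaridge} is the case $p=1$ of Theorem \ref{th:lyap}. Formula \eqref{eq:kridge} follows from \eqref{eq:onestep} and \eqref{eq:hankel}, because $\kappa M=\Lambda$ and $\Theta_{0,\xi}=1$.

Let $\gamma<0$, and choose $n$ with $\E\log\norm{A_n\cdots A_1}<0$. Then $k(s)^n\le\E\norm{A_n\cdots A_1}^s<1$ for small $s>0$. Since $\norm A=\eta(1+\delta)-1>1$, we have $\P(|Ax|>1)>0$, so $k(s)\to\infty$ by \eqref{eq:lower}. As $k$ is log-convex with $k(0)=1$, there is a unique $\alpha>0$ with $k(\alpha)=1$.

It remains to check the assumptions of Proposition \ref{prop:GLP}. For a fixed vector $x_0\ne0$, the points $\zeta(x_0-\xi\sk{a,x_0}a)$, $a\in S$, form the sphere whose diameter joins $\zeta x_0$ to $\zeta(1-\xi)x_0$. This sphere encloses the origin, so it meets every ray from the origin. This excludes invariant proper cones and invariant finite unions of proper subspaces. The eigenvalue $\zeta(1-\xi)$ of $A$ is simple and dominant. The moment conditions hold, as $N(A)$ is constant and $y$ has all moments.

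Finally, $Ax_0+B=x_0$ means $\delta x_0=(y-\sk{a,x_0})a$. If this held almost surely, then $x_0=0$, because $a$ has a density on $S$. Then $y=0$ almost surely, which was excluded. So \eqref{eq:tail} holds, and Theorem \ref{th:eigen} identifies $\nu_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:aniso}]
For $M=0$ the inequality in \eqref{eq:lower} is an equality. Condition on $(\zeta,\xi)$ and put $\rho:=|x-\xi Hx|$. It suffices to show that the expectations of $\rho^s$ and $\log\rho$ are strictly larger under $\beta_b^{\kappa M}\otimes\beta^{-M}$ than under $\sigma_b\otimes\sigma$.

Almost surely, $Hx$ and $x-Hx$ span a plane, which is invariant under $H$ and $Q=xx^\top$. On this plane the symmetric matrix $C$ of \eqref{eq:C} has trace zero. By \eqref{eq:Cx}, its eigenvalues there are $\pm(1+\kappa)\rho/2$. On the orthogonal complement of the plane, $Q=0$ and $H$ has rank $b-1$. So $\kappa H-Q$ is orthogonally conjugate to
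\[
Z_\rho:=\mathrm{diag}\Big(\frac{\kappa-1+(1+\kappa)\rho}2,\ \frac{\kappa-1-(1+\kappa)\rho}2,\ \kappa,\dots,\kappa,\ 0,\dots,0\Big),
\]
where $\kappa$ is repeated $b-1$ times. Average the density $\exp\tr M(\kappa H-Q)$ over $O(d)$. It follows that the law of $\rho$ under $\beta_b^{\kappa M}\otimes\beta^{-M}$ has, with respect to its law under $\sigma_b\otimes\sigma$, a density proportional to
\[
\Psi(\rho):=\int_{O(d)}\exp\tr\big(M\,oZ_\rho o^\top\big)\,do .
\]
Exchanging the first two coordinates shows that $\Psi$ is even. It is strictly convex, because $\sk{oe_1,Moe_1}-\sk{oe_2,Moe_2}$ does not vanish identically when $M\notin\R\Id$. Hence $\Psi$ is strictly increasing on $(0,\infty)$. The variable $\rho$ is not constant, since $\xi\notin\{0,2\}$. So $\Psi(\rho)$ has strictly positive covariance with $\rho^s$ and with $\log\rho$. This proves $\gamma_M>\gamma_0$ and $k_M(s)>k_0(s)$.

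For \eqref{Ridge} with $\gamma_M<0$ we obtain $\gamma_0<0$ and $k_0(\alpha_M)<k_M(\alpha_M)=1$. By log-convexity of $k_0$, this gives $\alpha_0>\alpha_M$.
\end{proof}

\end{document}
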